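# Robust Collaborative Learning with Nearest Neighbor Averaging: Tight Overhead up to the Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

MoNNA (Farhadkhani et al., 2023) trains a model over an asynchronous network of $n$ nodes, $f$ of them faulty, by combining local momentum with *nearest neighbor averaging* (NNA). Its gradient overhead is known to be linear in $f$ when $n\ge 11f$. When $5f<n<11f$, the known bound is quadratic and needs logarithmically many communication rounds per step. We determine the worst-case error of MoNNA up to universal constants. For all $n>5f$, any number of rounds per step and optimal tuning, the error after $T$ steps is, in the small-error regime,
$$\Theta\Big(\sqrt{\kappa L\Delta\sigma^2/T}+\kappa\zeta^2\Big),\qquad \kappa=\frac{fn}{(n-5f)^2}.$$
The overhead is therefore $\Theta(f/(1-5f/n)^2)$. It is linear, with a single round, at every fixed fraction of faults below $1/5$, and it is cubic when $n=5f+1$. No reweighting of neighbors by distance rank improves the threshold $1/5$ or the order of the error floor. Without signed broadcast, the threshold of NNA is exactly $1/7$. The upper bound rests on a seminorm that NNA contracts even when it increases the variance. The lower bounds are explicit one-dimensional attacks.

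## 1 Introduction

In collaborative learning, each of $n$ nodes alternates between a stochastic gradient step on its own data and a mixing step with its peers. Without faults, distributed SGD (D-SGD) reaches squared gradient norm $\epsilon$ with order $L\Delta\sigma^2/(n\epsilon^2)$ gradients per node. Here $L$ is the smoothness, $\Delta$ the initial suboptimality and $\sigma^2$ the gradient variance.

**The price of robustness.** Tolerating $f$ arbitrarily faulty nodes has two costs. The *gradient overhead* is the factor by which the number of gradients grows. The *error floor* is the error, proportional to the data heterogeneity $\zeta^2$, that remains however long the nodes train.

**The gap between 1/11 and 1/5.** Farhadkhani et al. (2023) proved that MoNNA has overhead $O(f)$ and floor $O(\zeta^2f/n)$ for $n\ge11f$, using one mixing round per step. For $n>5f$ they use order $\log n$ rounds and lose a further factor $f$ in both costs, so their bound on the floor grows with the network even at a fixed fraction of faults. Their experiments use one round and $n=5f+1$, which neither result covers. We ask what MoNNA really costs in this range, and whether $1/5$ can be improved.

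*Table 1. Guarantees for MoNNA, where $\kappa=fn/(n-5f)^2$ and $\kappa'=fn/(n-7f)^2$.*

| Result | Range | Rounds per step | Overhead | Floor $/\,\zeta^2$ |
|---|---|---|---|---|
| Farhadkhani et al., Theorem 1 | $n\ge11f$ | $1$ | $O(f)$ | $O(f/n)$ |
| Farhadkhani et al., Corollary 2 | $n>5f$ | grows with $\log n$ | $O(f\cdot n\kappa)$ | $O(f\cdot\kappa)$ |
| **This paper** | $n>5f$ | any | $\Theta(n\kappa)$ | $\Theta(\kappa)$ |
| **This paper** | $3f<n\le5f$ | any | – | unbounded |
| **This paper**, no signed broadcast | $n>7f$ | any | $O(n\kappa')$ | $\Theta(\kappa')$ |
| **This paper**, no signed broadcast | $3f<n\le7f$ | any | – | unbounded |

### 1.1 Prior Work

The analysis of Farhadkhani et al. (2023) uses *$(\alpha,\lambda)$-reduction*, which requires mixing to shrink the variance of the correct nodes. Later work on sparse graphs (Gaucher et al., 2025) and on random peer sampling (El Mrini et al., 2025) uses the same criterion. Gaucher et al. do not need signed broadcast. On the complete graph, their asynchronous condition (their Appendix A.1) becomes $n>17f$ for NNA and $n>9f$ for their clipping rule. The latter is the best threshold we know for an order-optimal floor with one asynchronous exchange per step.

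Agreement protocols can tolerate more faults, but they measure spread by a diameter or an enclosing radius (Dolev et al., 1986; El-Mhamdi et al., 2021; Milentijević & Schmid, 2026). In particular, El-Mhamdi et al. learn with $n>3f$, using many rounds per step and much larger gradient complexity. They also show that their minimum-diameter rule fails for $n\le6f$ by separating the correct nodes into clusters. Our attacks start from that idea.

Every algorithm has a floor of $\Omega(\zeta^2f/n)$ (Karimireddy et al., 2022). Shi et al. (2025) prove complexity lower bounds for server-based methods that use the worst aggregator with a given robustness coefficient. Neither result determines the behavior of NNA near its threshold.

### 1.2 Contributions

**A tight rate.** We remove both the extra factor $f$ and the extra rounds for all $n>5f$ (Theorem 1). We then show that neither term of the resulting bound can be improved by any choice of learning rate, momentum or number of rounds (Theorems 2 and 3).

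**Exact breakdown points.** The lower bound on the floor extends to every rule that weights neighbors by their distance rank. All such rules break down at $f/n=1/5$. Without signed broadcast, NNA breaks down exactly at $1/7$ (Theorem 4), which improves on the conditions $n>17f$ and $n>9f$ above.

**A replacement for $(\alpha,\lambda)$-reduction.** One round of NNA can increase the variance even when $n>5f$, so that criterion cannot give Theorem 1. We introduce a *soft diameter* that contracts as fast as the diameter but is controlled by the variance.

### 1.3 Paper Organization

Section 2 fixes the model and Section 3 states the results. Section 4 explains the main ideas, and Section 5 lists what remains open. All proofs are in the appendices.

## 2 Problem Statement

There are $f\ge1$ faulty nodes and a set $\mathcal C$ of $h=n-f$ correct ones, with $n>3f$. Node $i\in\mathcal C$ has a loss $Q^{(i)}:\mathbb R^d\to\mathbb R$, and $Q$ is the average of these losses. For a family $x=(x_i)_{i\in\mathcal C}$, we write $\bar x$ for its mean and $\Gamma(x)=\frac1h\sum_i\|x_i-\bar x\|^2$ for its variance.

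**Assumption 1.** Each $\nabla Q^{(i)}$ is $L$-Lipschitz, and $Q(\theta_0)-\inf Q\le\Delta$.

**Assumption 2.** Conditionally on everything that precedes it, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 3.** For all $\theta$, $\ \frac1h\sum_i\|\nabla Q^{(i)}(\theta)-\nabla Q(\theta)\|^2\le\zeta^2$.

**Communication model.** In a *round*, every node broadcasts a vector. A correct node *hears* its own vector and the first $n-f-1$ others to arrive. Under NNA it *keeps* the $M=n-2f$ of these that are nearest to its own, and outputs their average. An adversary that knows the past chooses the faulty vectors and the order of arrival. Ties in distance, which the original definition leaves open, are broken by order of arrival. Except in Theorem 4, the nodes use *signed echo broadcast*, so a faulty node cannot deliver two different vectors in one round.

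**MoNNA.** All correct nodes start at $\theta_0$ with zero momentum. In iteration $t\ge0$, node $i$ draws a stochastic gradient $g_t^{(i)}$ at $\theta_t^{(i)}$ and runs the *local phase*
$$m_t^{(i)}=\beta m_{t-1}^{(i)}+(1-\beta)g_t^{(i)},\qquad \theta_{t+1/2}^{(i)}=\theta_t^{(i)}-\gamma m_t^{(i)},$$
where $\gamma>0$ and $\beta\in[0,1)$. Then $K\ge1$ rounds of NNA turn $\theta_{t+1/2}$ into $\theta_{t+1}$. At the end, node $i$ returns a uniformly random $\hat\theta^{(i)}$ among $\theta_0^{(i)},\dots,\theta_{T-1}^{(i)}$.

**Definition 1.** The *error* of an execution is $\max_{i\in\mathcal C}\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2$. We write $\mathrm{Err}(T,\gamma,\beta,K)$ for its supremum over all adversaries and all instances satisfying Assumptions 1–3.

For $n>5f$ we set
$$\rho=\frac{3f}{M}<1,\qquad \Lambda=\frac{f}{M(1-\rho)}=\frac f{n-5f},\qquad \kappa=\frac nf\Lambda^2 .$$

## 3 Main Results

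### 3.1 Convergence & Robustness

> **Theorem 1.** Suppose that Assumptions 1–3 hold and $n>5f$. Let $\gamma\le\frac1{20Lf(1+\Lambda)}$ and $\beta=1-2\gamma L$. For all $K,T\ge1$ and $i\in\mathcal C$,
> $$\Big(\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\Big)^{1/2}\le2\sqrt{\frac{\Delta}{\gamma T}}+27\sqrt\kappa\,\big(\zeta+\sigma\sqrt{2\gamma L}\big).$$

Taking $\gamma$ to be the smaller of its upper limit and $\sqrt{\Delta/(\kappa L\sigma^2T)}$ gives the error
$$O\Big(\sqrt{\kappa L\Delta\sigma^2/T}+\kappa\zeta^2+f(1+\Lambda)L\Delta/T\Big).\tag{1}$$

### 3.2 Lower Bounds

**Definition 2.** A *rank rule* has weights $w_1,\dots,w_M\ge0$ that sum to one, with $w_k>0$ for some $k>\lfloor h/2\rfloor$. It sorts the vectors heard by their distance from the node's own, and returns $\sum_kw_kz_k$, where $z_k$ is the $k$-th nearest.

Rank rules include NNA and its lazy or more heavily trimmed variants. The condition on the weights only excludes rules under which two halves of the network never move toward each other.

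> **Theorem 2.** Let $\zeta,L,\bar\gamma>0$. In each case below, there are an adversary and a one-dimensional instance, with convex $L$-smooth losses, exact gradients and heterogeneity $\zeta$, such that
> $$|\nabla Q(\theta_t^{(i)})|^2=F\zeta^2\qquad\text{for all }i\in\mathcal C,\ t\ge0 .$$
> This holds for all $\gamma\le\bar\gamma$, $\beta$ and $K$, even if they vary with $t$.
>
> (a) For NNA and $n>5f$: $\ F=\dfrac{f(3n-11f)^2}{2(n-3f)(n-5f)^2}\ge\dfrac45\kappa$.
>
> (b) For any rank rule and $5f<n<7f$: $\ F\ge\kappa/7$.
>
> (c) For any rank rule and $n\le5f$: $\ F$ can be made arbitrarily large.
>
> The initial suboptimality is at most $C'\zeta^2(\bar\gamma+1/L)$, where $C'$ depends only on $n$, $f$, $F$ and the rule.

For $n\ge7f$ we have $\kappa=O(f/n)$, which is the optimal order for any algorithm. So NNA has an order-optimal floor among rank rules for all $n>5f$. For the sizes $(n,f)=(26,5)$ and $(16,3)$ used in the original experiments, part (a) gives floors above $120\zeta^2$ and $48\zeta^2$.

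> **Theorem 3.** There is a universal $c_0>0$ with the following property. Let $n>5f$ and $L,\Delta,\sigma>0$, and let $T\ge T_0(n,f,L,\Delta,\sigma)$. For all $\gamma$, $\beta$ and $K$, there are an adversary and a one-dimensional instance satisfying Assumptions 1–2, with identical convex losses, on which the error of MoNNA exceeds $c_0\sqrt{\kappa L\Delta\sigma^2/T}$.

> **Corollary 1.** Let $n>5f$ and $L,\Delta,\sigma>0$. There is $\epsilon_0=\epsilon_0(n,f,L,\Delta,\sigma)>0$ such that, whenever $\epsilon_*:=\sqrt{\kappa L\Delta\sigma^2/T}+\kappa\zeta^2\le\epsilon_0$,
> $$\inf_{\gamma,\beta}\mathrm{Err}(T,\gamma,\beta,K)=\Theta(\epsilon_*)\qquad\text{for every }K\ge1 .$$
> The constants in $\Theta$ are universal.

**Gradient overhead.** To reach a small error $\epsilon$ that exceeds a large enough multiple of $\kappa\zeta^2$, MoNNA needs $\Theta(\kappa L\Delta\sigma^2/\epsilon^2)$ gradients per node. Its overhead is thus
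$$\Theta(n\kappa)=\Theta\Big(\frac{f}{(1-5f/n)^2}\Big).$$
This is linear in $f$ when $n-5f=\Omega(n)$, quadratic when $n-5f=\Theta(\sqrt f)$, and cubic when $n-5f=O(1)$.

### 3.3 The Value of Signed Broadcast

> **Theorem 4.** Suppose that faulty nodes may send different vectors to different nodes. If $n>7f$, then Theorem 1 holds with $\Lambda=f/(n-7f)$ and $\kappa=n\Lambda^2/f$, and the conclusion of Theorem 2 holds for NNA with $F\ge\kappa/2$. If $n\le7f$, that conclusion holds for NNA with $F$ arbitrarily large.

## 4 Convergence Analysis

### 4.1 Variance Does Not Contract

Take $n$ and $f$ even, with $5f<n\le5.05f$. Place $M/2$ correct nodes at each of $\pm1$, $f$ correct nodes at $0$, and $f/2$ faulty vectors at each of $\pm3$.

A node at $-1$ hears everyone except $f$ nodes at $+1$. It discards the vectors at $+3$ and $f/2$ vectors at $+1$, and outputs $-\rho$. Symmetrically, a node at $+1$ outputs $\rho$. A node at $0$ misses $f$ nodes on one side and outputs $\pm\rho/3$. The adversary sends half of these nodes each way.

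The variance is multiplied by $\rho^2(1+\rho/27)>1$. Hence one round is not an $(\alpha,\lambda)$-reduction for any $\alpha<1$.

### 4.2 The Soft Diameter

Farhadkhani et al. (2023, Lemma 10) show that NNA contracts the diameter by $\rho$. Their extra factor $f$ comes from bounding the diameter by the variance, a bound that a single outlier makes tight. We charge outliers separately.

**Definition 3.** A pair $(D,e)\in\mathbb R_+\times\mathbb R_+^{\mathcal C}$ *covers* $x$ if $\|x_i-x_j\|\le D+e_i+e_j$ for all $i,j$. The *soft diameter* of $x$ is
$$\Phi(x)=\min\Big\{D+\frac2f\sum_ie_i\ :\ (D,e)\text{ covers }x\Big\}.$$

This is a pairwise analogue of the $K$-functional between $\ell^\infty$ and $\ell^1$ (Bergh & Löfström, 1976).

> **Lemma 1.** $\Phi$ is a translation-invariant seminorm. It satisfies $\Phi\le\operatorname{diam}\le f\Phi$ and $\Phi^2\le4(h/f)\Gamma$.

> **Lemma 2.** Let $n>5f$. If one round of NNA turns $x$ into $x'$, then
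> $$\Phi(x')\le\rho\,\Phi(x)\qquad\text{and}\qquad\|\bar x'-\bar x\|\le\frac{4f}M\Phi(x).$$
> Without signed broadcast, the same holds with $5f/M$ in place of $\rho$.

The proof refines the pairing argument behind their Lemma 10. Summing over rounds shows that $K$ rounds move the mean by at most
$$4\Lambda(1-\rho^K)\,\Phi(x)\ \le\ 8\sqrt{\kappa\,\Gamma(x)}.\tag2$$

### 4.3 The Attacks

**Negative weights.** Suppose that $2f$ correct nodes are at $x$, the others are at $y>x$, and the faulty nodes send $2y-x$. With suitable delays, a round of NNA preserves $(1+\Lambda)y-\Lambda x$. The network then follows a combination of the two local gradients in which one has weight $-\Lambda$. This yields Theorem 2(a).

**Noise as a source of disagreement.** With identical losses, the gap $y-x$ has to come from the noise. We use rare large spikes, a familiar device in lower bounds (Karimireddy et al., 2021; Arjevani et al., 2023). The lower group is pulled along according to its *mean*, but the distance at which faulty vectors are accepted depends on its *median*. Skewed noise separates these two quantities, and each step adds to the gap. The slow contraction then amplifies this by a factor of order $\Lambda$.

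## 5 Concluding Remarks

Up to constants, the single quantity $\kappa$ determines both the overhead and the floor of MoNNA, and extra rounds improve neither. Theorem 3 concerns MoNNA with constant hyperparameters, and Theorem 2 concerns rank rules. They are not lower bounds for all algorithms, and they do not settle the conjecture of Karimireddy et al. (2021) that a linear overhead is unavoidable. We also leave open whether Theorem 3 extends to all rank rules, and whether it holds with $\kappa'$ when there is no signed broadcast.

# Appendix

**Organization.** Appendix A proves the upper bounds (Theorem 1 and its analogue in Theorem 4). Appendix B proves the lower bounds on the floor (Theorem 2 and the rest of Theorem 4). Appendix C proves Theorem 3 and Corollary 1.

## A Upper Bounds

### A.1 Proof of Theorem 1

The mixing step enters only through Lemma 2 and the relations $\Lambda=f/(M(1-\rho))$, $\ \rho/(1-\rho)\le5\Lambda$ and $\kappa\ge1/h$. These also hold with $\rho=5f/M$ when $n>7f$, so the proof covers Theorem 4 as well.

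**Notation.** For a random sequence $X$, let
$$[\![X]\!]=\Big(\frac1T\sum_{t<T}\mathbb E\|X_t\|^2\Big)^{1/2}.$$
By the triangle inequality, convolution with $(r^k)_{k\ge0}$, where $0\le r<1$, multiplies this norm by at most $1/(1-r)$. All second moments below are finite, by induction on $t$. Put $\nu=\zeta+\sigma\sqrt{1-\beta}$ and
$$S_t=\operatorname{diam}(\theta_t),\qquad b_t=(\bar\theta_{t+1}-\bar\theta_{t+1/2})/\gamma,\qquad \nabla_t=\nabla Q(\bar\theta_t).$$
Writing $\xi_s^{(i)}$ for the gradient noise,
$$m_t^{(i)}=(1-\beta)\sum_{s\le t}\beta^{t-s}\Big[\nabla Q^{(i)}(\bar\theta_s)+\big(\nabla Q^{(i)}(\theta_s^{(i)})-\nabla Q^{(i)}(\bar\theta_s)\big)+\xi_s^{(i)}\Big].\tag3$$
The middle term in the bracket has norm at most $LS_s$. Distinct noise terms are uncorrelated, because whichever is drawn later has conditional mean zero. So the noise part of $m_t^{(i)}$ has second moment at most $(1-\beta)\sigma^2$, and that of $\bar m_t$ at most $(1-\beta)\sigma^2/h$.

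**Step-I: Drifts.** Let $r=\rho^K$. Lemmas 1 and 2 give
$$\Phi(\theta_{t+1/2})\le\gamma\sum_{s\le t}r^{t-s}\Phi(m_s),\qquad \Phi(\theta_{t+1})\le r\,\Phi(\theta_{t+1/2}).$$
Together with (2) and $r/(1-r)\le5\Lambda$, this yields
$$[\![b]\!]\le4\Lambda[\![\Phi(m)]\!],\qquad[\![S]\!]\le5f\Lambda\gamma[\![\Phi(m)]\!].$$
Applying Lemma 1 to the three parts of (3) gives
$$[\![\Phi(m)]\!]\le2\sqrt{h/f}\,\nu+2L[\![S]\!].$$
Since $10f\Lambda\gamma L\le1/2$, we get $[\![\Phi(m)]\!]\le4\sqrt{h/f}\,\nu$. Using $\Lambda\sqrt{h/f}\le\sqrt\kappa$ and $20f\gamma L\le1$,
$$[\![b]\!]\le16\sqrt\kappa\,\nu,\qquad L[\![S]\!]\le\sqrt\kappa\,\nu.\tag4$$

**Step-II: Momentum deviation.** Let $d_t=\bar m_t-b_t$, so that $\bar\theta_{t+1}=\bar\theta_t-\gamma d_t$. Let $\delta_t=(1-\beta)\sum_{s\le t}\beta^{t-s}\nabla_s-\nabla_t$. Then
$$\delta_0=-\beta\nabla_0,\qquad\delta_t=\beta\delta_{t-1}-\beta(\nabla_t-\nabla_{t-1}).$$
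Smoothness gives $\|\nabla_0\|^2\le2L\Delta$ and $\|\nabla_t-\nabla_{t-1}\|\le\gamma L\|d_{t-1}\|$. With $1-\beta=2\gamma L$,
$$[\![\delta]\!]\le\frac{\|\nabla_0\|}{\sqrt{(1-\beta)T}}+\frac{\gamma L}{1-\beta}[\![d]\!]\le\sqrt{\frac\Delta{\gamma T}}+\frac12[\![d]\!].$$
Averaging (3) over $i$ and using (4),
$$[\![d-\nabla]\!]\le[\![b]\!]+L[\![S]\!]+\sigma\sqrt{\frac{1-\beta}h}+[\![\delta]\!]\le18\sqrt\kappa\,\nu+\sqrt{\frac\Delta{\gamma T}}+\frac12[\![d]\!].\tag5$$

**Step-III: Descent.** By smoothness,
$$Q(\bar\theta_{t+1})\le Q(\bar\theta_t)-\frac\gamma2\Big(\|\nabla_t\|^2+(1-\gamma L)\|d_t\|^2-\|d_t-\nabla_t\|^2\Big).$$
Sum over $t$ and insert (5). Since $\gamma L\le1/2$, the terms in $[\![d]\!]^2$ can be dropped, which leaves
$$[\![\nabla]\!]^2\le\frac{2\Delta}{\gamma T}+2\Big(18\sqrt\kappa\,\nu+\sqrt{\frac\Delta{\gamma T}}\Big)^2\le\Big(2\sqrt{\frac\Delta{\gamma T}}+26\sqrt\kappa\,\nu\Big)^2.$$
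Finally $[\![\nabla Q(\theta^{(i)})]\!]\le[\![\nabla]\!]+L[\![S]\!]$, and (4) concludes the proof. ∎

### A.2 Proof of Lemma 1

Covers add and scale, and they depend only on differences. So $\Phi$ is a translation-invariant seminorm. The pair $(\operatorname{diam}x,0)$ is a cover, and every cover satisfies $\operatorname{diam}x\le D+\sum_ie_i$. This gives the first two inequalities.

For $u>0$, the choice $D=2u$ and $e_i=(\|x_i-\bar x\|-u)_+$ is a cover, and $e_i\le\|x_i-\bar x\|^2/(4u)$. Hence $\Phi\le2u+h\Gamma/(2fu)$. Minimizing over $u$ gives the last inequality. ∎

### A.3 Proof of Lemma 2

Fix a cover $(D,e)$ of $x$ and let $E=\sum_ie_i$. Suppose that node $p$ keeps $k$ faulty vectors. Then at least $k$ of the $f$ vectors it discards are correct. So each kept faulty vector $z$ can be given its own *witness* $j$, a correct node that $p$ discarded, and
$$\|z-x_p\|\le\|x_j-x_p\|\le D+e_p+e_j.\tag6$$

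**Contraction.** Take correct nodes $p\ne q$. In $M(x_p'-x_q')$, cancel the senders kept by both nodes. Without signed broadcast, cancel only the correct ones. Suppose that $l$ vectors remain on each side, and that $k_p$ and $k_q$ of them are faulty.

- With signed broadcast, $l\le n-M=2f$ and $k_p+k_q\le f$.
- Without it, at least $(M-k_p)+(M-k_q)-h$ senders cancel, so $l\le f+k_p+k_q$.

Thus $l+k_p+k_q\le\chi f$, where $\chi=3$ in the first case and $\chi=5$ in the second.

Pair the remaining vectors arbitrarily. Replace each faulty one by $x_p$ or $x_q$, according to its side, at the cost given by (6). Then bound each of the $l$ differences using the cover.

Each faulty vector on the side of $p$ contributes $e_p$ twice, and likewise for $q$. Apart from this, each $e_j$ appears at most twice. Indeed, a remaining correct sender is kept by one of $p,q$, so it can be a witness only for the other. Any other node is a witness at most once for each of them. Therefore
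$$M\|x_p'-x_q'\|\le\chi fD+2E+2f(e_p+e_q).$$
So $\big((\chi fD+2E)/M,\ (2f/M)e\big)$ covers $x'$, and
$$\Phi(x')\le\frac{\chi fD+6E}M\le\frac{\chi f}M\Big(D+\frac{2E}f\Big).$$

**Mean.** Suppose that $p$ keeps $k$ faulty vectors, and let $U$ be the set of the $f+k\le2f$ correct nodes that it does not keep. Then
$$M(x_p'-\bar x)=\sum_{z\text{ faulty, kept}}(z-x_p)+k(x_p-\bar x)-\sum_{j\in U}(x_j-\bar x).$$
By (6) and $\|x_j-\bar x\|\le D+e_j+E/h$, this has norm at most $4fD+2fe_p+2E+3fE/h$. The average of that bound over $p$ is at most $4fD+8E=4f(D+2E/f)$. ∎

## B Lower Bounds on the Error Floor

### B.1 Two-Group Attacks

For $g,R>0$, let $P_{g,R}$ be the convex $L$-smooth *ramp* with derivative $\min\{g,(g+L(\theta+R))_+\}$. Its slope is $g$ on $[-R,\infty)$, and
$$P_{g,R}(0)-\min P_{g,R}=gR+g^2/(2L).\tag7$$

> **Lemma 3.** Partition $\mathcal C$ into nonempty sets $A$ and $B$, and let $\omega>0$ and $c>|B|/h$. Suppose that whenever $A$ is at $x$ and $B$ is at $x+G$ with $G\ge0$, the adversary can end the round with $A$ at $x'=x+\omega G$ and $B$ at $x'+G'$, where $G'\ge0$ and $x'+cG'\ge x+cG$. Then the conclusion of Theorem 2 holds with
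> $$F=\frac{(ch-|B|)^2}{|A||B|}.$$

*Proof.* Set
$$H=\frac{\zeta h}{\sqrt{|A||B|}},\qquad g=\Big(c-\frac{|B|}h\Big)H,\qquad R=\bar\gamma cH\Big(1+\frac c\omega\Big).$$
Let $\theta_0=0$ and $Q=P_{g,R}$. Give the nodes of $A$ the loss $Q(\theta)+|B|H\theta/h$, and those of $B$ the loss $Q(\theta)-|A|H\theta/h$. The heterogeneity is exactly $\zeta$, we have $g^2=F\zeta^2$, and (7) bounds the initial suboptimality as claimed.

It remains to show, by induction on $t$, that the position $x_t$ of $A$ stays in $[-R,\infty)$. On this interval the local gradients are $cH$ on $A$ and $(c-1)H$ on $B$. So a local phase lowers $x$ by $scH$ and raises $G$ by $sH$, for some $s\in[0,\bar\gamma]$. Hence $G\ge0$ and $x+cG\ge0$ throughout.

If $G_t\ge\bar\gamma cH/\omega$, the first round restores what the local phase removed, and $x_{t+1}\ge x_t$. Otherwise,
$$x_{t+1}\ge x_t-\bar\gamma cH\ge-cG_t-\bar\gamma cH\ge-R.\qquad∎$$

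### B.2 Proof of Theorem 2

Write $y=x+G$. The faulty nodes send $y+G$, and every node hears all of them.

**(a)** Take $|A|=2f$ and $|B|=n-3f$.

- A node of $B$ hears $B$ and $f$ nodes of $A$. It discards the latter and outputs $y+fG/M$.
- A node of $A$ hears $A$ and $n-4f$ nodes of $B$. It discards the faulty vectors and outputs $x+(n-4f)G/M$.

Then $G'=\rho G$, and $y+\Lambda G$ is preserved. Lemma 3 with $c=1+\Lambda$ gives
$$F=\frac{(\Lambda h+2f)^2}{2f(n-3f)},\tag8$$
which is the stated value. The bound $F\ge4\kappa/5$ follows from the identity
$$5(3n-11f)^2-8n(n-3f)=(n-5f)(37n-121f).$$

**(b) and (c)** Take $|B|=b=\lfloor h/2\rfloor$, and set
$$N=M-b,\qquad\omega=\sum_{k>b}w_k,\qquad\varphi=\min\{1,f/N\}.$$
Then $n-3f\le2N\le n-3f+1$ and $N\le b$. Since $n<7f$, we have $\varphi\ge1/2$.

- A node of $A$ hears $b$ nodes of $A$ (itself included) and $N$ nodes of $B$. It outputs $x+\omega G$.
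- A node of $B$ hears $B$ and $N$ nodes of $A$. The latter are tied with the faulty vectors. The adversary gives the faulty vectors the $\min\{f,N\}$ heaviest of the ranks $b+1,\dots,M$. The common output is at least $y+(2\varphi-1)\omega G$.

So $G'\ge(1-2\omega(1-\varphi))G\ge0$, and
$$x'+cG'\ge x+cG+\omega G\big(1-2c(1-\varphi)\big).$$
If $n\le5f$, then $\varphi=1$ and every large $c$ is admissible, which proves (c).

If $n>5f$, take $c=N/(2(N-f))$. Then $c-\frac12\ge f/(n-5f+1)\ge\Lambda/2$. Hence $F\ge4(c-\frac12)^2\ge\Lambda^2\ge\kappa/7$. ∎

### B.3 Lower Bounds in Theorem 4

By Theorem 2(c) we may assume $n>5f$. Modify attack (a) so that the faulty nodes send $x-uG$ to $A$, where $u=1$ if $n>6f$ and $u=0$ otherwise. The nodes of $A$ keep these vectors and discard $f$ nodes of $B$. This gives
$$\omega=\frac{n-5f-uf}M>0,\qquad G'=\Big(1+\frac fM-\omega\Big)G.$$
If $n\le7f$, then $G'\ge G$ and every large $c$ is admissible.

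If $n>7f$, then $G'=5fG/M$, and $y+\Lambda G$ is preserved for $\Lambda=f/(n-7f)$. So (8) holds with this $\Lambda$. Since $h^2\ge n(n-3f)$, it gives $F\ge\kappa/2$. ∎

## C Lower Bound on the Gradient Overhead

### C.1 Skeleton of the Proof of Theorem 3

Call an instance *simple* if it is one-dimensional, has identical convex losses, and satisfies Assumptions 1–2.

**Step-I: Constraints on the hyperparameters.**

> **Lemma 4.** Let $T\ge2$ and $0<\epsilon\le L\Delta/60$. If the error is at most $\epsilon$ for every simple instance and every adversary, then
> $$1-\beta\ge\frac{L\Delta}{20\epsilon T}\qquad\text{and}\qquad\gamma\le\frac{12M^2\epsilon}{L\sigma^2}.$$

**Step-II: Two attacks on a linear loss.** Let $\theta_0=0$, and give every node the loss $g\theta$ with $g>0$. Fix $p\in(0,1)$, $\tau>0$ and a bounded random variable $Y>0$ with $\mathbb EY=1$. Let the variables $X_t^{(i)}$ be independent. Each is distributed as $Y$ with probability $p(1-\beta)$, and equals zero otherwise.

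Some correct nodes are *noisy*. They have gradient noise $\pm\frac{\tau}{\gamma(1-\beta)}(X_t^{(i)}-\mathbb EX)$, all with the same sign. Define
$$s_t^{(i)}=\tau\sum_{k\le t}\beta^{t-k}X_k^{(i)},\qquad\mu=\tau p,\qquad\mu_t=\mathbb Es_t^{(i)}=\mu(1-\beta^{t+1}).$$
The local phase moves every node by $-\gamma g(1-\beta^{t+1})$, and moves a noisy node by a further $\mp(s_t^{(i)}-\mu_t)$. We write $\bar s_t$ for the mean of $s_t$ over the noisy nodes.

For $x\in\mathbb R^{\mathcal C}$ and $a\in\mathbb R_+^{2f}$, let
$$S(x)=\max_{|I|=f}\sum_{j\in I}(\bar x-x_j),\qquad W(a)=\sup_{r>0}\ r\cdot\frac{|\{i:a_i\ge r\}|}{2f}.$$
Both functions are nonnegative and Lipschitz, and both vanish at zero. The function $S$ is also subadditive and translation-invariant.

> **Lemma 5.** For every $K\ge1$, the following hold on every sample path and for all $t$.
>
> (i) If all correct nodes are noisy, with sign $+$, an adversary can ensure
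> $$\bar\theta_t\ge-\gamma gt+\sum_{k<t}\Big[\mu_k-\bar s_k+\frac{S(-s_k)}{2h}\Big].$$
>
> (ii) If $\Lambda\ge1$ and exactly $2f$ nodes are noisy, with sign $-$, an adversary can ensure that the other correct nodes share a model $y_t$ with
> $$y_t\ge-\gamma gt+\Lambda\sum_{k<t}\Big[\mu_k-\tfrac23\bar s_k-164\,W(s_k)\Big]-\Lambda\operatorname{diam}(\theta_t).$$

**Step-III: Choice of the noise.**

> **Lemma 6.** (i) In the setting of Lemma 5(i), if $Y=1$ and $p=f/(8h)$, then $\mathbb ES(-s_k)\ge h(3\mu_k-\mu)/4$.
>
> (ii) There are universal choices of $Y$, $p$ and $f_0\ge1$ such that, in the setting of Lemma 5(ii), $\mathbb EW(s_k)\le\mu/1000$ whenever $f\ge f_0$.

### C.2 Proof of Theorem 3

Let $\epsilon=c_0\sqrt{\kappa L\Delta\sigma^2/T}$, and suppose that the error is at most $\epsilon$ on every simple instance. Below, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with $n,f,L,\Delta,\sigma$ fixed, and they are uniform in $\gamma,\beta,K$. Lemma 4 gives
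$$1-\beta\ge\frac{\epsilon}{20c_0^2\kappa\sigma^2},\qquad\gamma=O(\epsilon).\tag9$$

**The instance.** Let $g=\sqrt{2\epsilon}$ and $R=\Delta/(2g)$. Give every node the loss $P_{g,R}$, and let $\theta_0=0$. By (7), Assumption 1 holds for large $T$. We choose the noise according to $\Lambda$.

- If $\Lambda\le f_0$, use part (i) of Lemmas 5 and 6, and put $\eta=1/4$. Here $\kappa=(1+5\Lambda)^2f/n\le(1+5f_0)^2f/n$.
- If $\Lambda>f_0$, then $f>f_0$. Use part (ii), and put $\eta=\Lambda/6$. Here $\kappa\le6\Lambda^2$.

In both cases $\kappa\,\mathbb EY^2\le C_1\eta^2p$ for a universal constant $C_1$. Choose $\tau$ so that $\mu=\gamma g/\eta$. By (9), the noise variance is at most
$$\frac{g^2\,\mathbb EY^2}{\eta^2p(1-\beta)}\le40\,c_0^2C_1\sigma^2.$$
So Assumption 2 holds with $c_0=(40C_1)^{-1/2}$.

The execution coincides with the one on the linear loss until an iterate falls below $-R$. We show that, with probability $1-o(1)$, the linear execution has no such iterate before time $T$.

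**Concentration.** By (9), $\mu$ and $\tau$ are $O(\epsilon^{3/2})$, while $1/(1-\beta)=O(1/\epsilon)$ and $T=O(\epsilon^{-2})$. Hence
$$\mu T=O(R),\qquad\sum_k(\mu-\mu_k)=O(\sqrt\epsilon),\qquad 0\le s_t^{(i)}=O(\sqrt\epsilon).$$
The last bound is deterministic. By Lemmas 1 and 2, it implies $\operatorname{diam}(\theta_t)=O(\sqrt\epsilon)$.

Let $Z_t=\sum_{k<t}\psi(s_k)$, where $\psi(s)$ is one of $\bar s$, $S(-s)$ and $W(s)$. Changing one $X_k^{(i)}$ by $u$ changes $Z_t$ by $O(\tau|u|/(1-\beta))$. Since $\operatorname{Var}X=O(1-\beta)$, the Efron–Stein inequality gives, for $t\le T$,
$$\operatorname{Var}Z_t=O\big(T\tau^2/(1-\beta)\big)=O(1).$$
Fix an integer $N$ and take $N+1$ evenly spaced times in $[0,T]$. Since $R\to\infty$, Chebyshev's inequality gives $Z_t-\mathbb EZ_t=o(R)$ in probability at these times. Between two consecutive ones, $Z_t$ is nondecreasing and its mean grows by $O(R/N)+o(R)$. As $N$ is arbitrary, $\max_{t\le T}|Z_t-\mathbb EZ_t|=o(R)$ in probability.

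**Conclusion.** Substitute these estimates and Lemma 6 into Lemma 5. In case (ii), note that $\frac13-0.164>\frac16$. With probability $1-o(1)$, all $i\in\mathcal C$ and $t<T$ satisfy
$$\theta_t^{(i)}\ge t(\eta\mu-\gamma g)-R/2=-R/2.$$
The error is therefore at least $(1-o(1))g^2$. This exceeds $\epsilon$ for large $T$, a contradiction. ∎

### C.3 Proof of Corollary 1

A small $\epsilon_0$ forces $T$ to be large. Then (1) is $O(\epsilon_*)$, and Theorem 3 gives the first term of the lower bound.

For the second term, suppose that $\mathrm{Err}<\frac45\kappa\zeta^2$. Lemma 4 gives $\gamma\le\bar\gamma:=12M^2\epsilon_0/(L\sigma^2)$. The instance of Theorem 2(a) has initial suboptimality at most $C'(\epsilon_0/\kappa)(\bar\gamma+1/L)$, which is at most $\Delta$ for small $\epsilon_0$. Its error is at least $\frac45\kappa\zeta^2$, a contradiction. ∎

### C.4 Proof of Lemma 4

Take $Q=L\theta^2/2$ and $\theta_0=\sqrt{2\Delta/L}$. One correct node has independent symmetric noise $\xi_t=\pm\sigma$, and the others have none. Every node hears the noisy node, $M-1$ noiseless nodes, and $f$ distant faulty vectors, which it discards. All correct models then coincide. With $q=\gamma(1-\beta)L$ and $\theta_{-1}=\theta_0$,
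$$\theta_{t+1}=(1+\beta-q)\theta_t-\beta\theta_{t-1}-q\xi_t/(LM).$$
Let $u_t$ solve the noiseless recurrence with $u_0=u_{-1}=1$, and let $v_t=u_t-u_{t-1}$. Then $\theta_t=\theta_0u_t+\frac1{LM}\sum_{j=1}^tv_j\xi_{t-j}$, so the hypothesis reads
$$\frac1T\sum_{t<T}\Big(2L\Delta u_t^2+\frac{\sigma^2}{M^2}\sum_{j=1}^tv_j^2\Big)\le\epsilon.\tag{10}$$
Put $T_1=\lfloor T/2\rfloor\ge T/3$.

**Momentum.** If $q>2(1+\beta)$, then $|u_t|$ is nondecreasing by induction, which contradicts (10). So the roots $z_1,z_2$ of $z^2-(1+\beta-q)z+\beta$ lie in the closed unit disc. The Cayley–Hamilton theorem, applied to the $k$-th power of the companion matrix, gives
$$u_{2k}-(z_1^k+z_2^k)u_k+\beta^k=0.$$
Hence $\beta^{2k}\le5(u_k^2+u_{2k}^2)$. Using $\beta^{2k}\ge1-2k(1-\beta)$ and (10),
$$\frac12\min\Big\{T_1,\frac1{2(1-\beta)}\Big\}\le\sum_{k<T_1}\beta^{2k}\le\frac{5\epsilon T}{L\Delta}<\frac{T_1}2.$$
This proves the first claim. It also gives $1-\beta\ge3/T\ge1/T_1$.

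**Learning rate.** Multiply $v_{t+1}-\beta v_t=-qu_t$ by $v_{t+1}+v_t$ and sum over $t<N$:
$$q(1-u_{N-1}u_N)=v_N^2+(1-\beta)\sum_{t<N}(v_t^2+v_tv_{t+1}).$$
Average this over $N=1,\dots,T_1$, and let $V=\sum_{j\le T_1}v_j^2$. By (10), the averaged left side is at least $q/2$. The averaged right side is at most $V/T_1+2(1-\beta)V\le3(1-\beta)V$. So $V\ge\gamma L/6$.

The terms with $t\ge T_1$ in (10) give $\epsilon\ge\sigma^2V/(2M^2)$, which proves the second claim. ∎

### C.5 Proof of Lemma 5

**(i)** The faulty nodes send a distant value, which every node hears and discards. Each node also hears the $M-1$ largest values of the other correct nodes.

On input $x$, the top $M$ nodes output $\bar x+S(x)/M$. Any other node $j$ outputs that value minus $(x^*-x_j)/M$, where $x^*\le\bar x+S(x)/M$ is the $M$-th largest input. These deficits sum to at most $hS(x)/M^2$. Since $M\ge4$,
$$\bar x'-\bar x\ge\frac{S(x)}M\Big(1-\frac1M\Big)\ge\frac{3S(x)}{4h}.\tag{11}$$
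Later rounds neither lower the mean nor raise the maximum. So
$$S(-\theta_{k+1})\le\frac fMS(\theta_{k+1/2})\le\frac13S(\theta_{k+1/2}).$$
Subadditivity gives $S(-s_k)\le S(\theta_{k+1/2})+S(-\theta_k)$. Hence $\sum_{k<t}S(-s_k)\le\frac43\sum_{k<t}S(\theta_{k+1/2})$. Summing (11) and the local displacements proves (i), because $9/16>1/2$.

**(ii)** Let $A$ be the set of noisy nodes and $B=\mathcal C\setminus A$. We maintain the following description of the state: the nodes of $B$ are at $y$, node $i\in A$ is at $\ell+a_i$ with $a_i\ge0$, and $G=y-\ell\ge0$. Initially all these quantities are zero. The local phase of iteration $k$ lowers $y$ by at most $\gamma g$, adds $\mu_k$ to $G$, and adds $s_k$ to $a$.

We claim that the adversary can end each round in a state of the same form, in which $\ell'$ is the smallest output and
$$y'\ge y+\frac fMG-3W(a),\qquad G'\ge\rho G-\frac23\bar a-2W(a),\qquad\bar a'\le\frac23W(a).\tag{12}$$
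Let $a_*$ be the $f$-th smallest entry of $a$. More than half of the entries are at least $a_*$, so $a_*\le2W(a)$.

*Case 1: $a_*\le G$.* The faulty nodes send $y+G-a_*$ and are heard by everyone.

A node of $B$ also hears $B$ and the $f$ lowest nodes of $A$. It discards the latter and outputs $y'=y+\frac fM(G-a_*)$.

A node of $A$ also hears $A$ and $n-4f$ nodes of $B$. So all nodes of $A$ hear the same $M+f$ values, each at least $\ell$. Let $\ell'$ be the mean of the $M$ lowest of these values. The lowest node of $A$ outputs $\ell'$, and the other nodes of $A$ output at least $\ell'$.

We bound $\ell'$ by two other averages of $M$ of these values. Omitting the top $f$ nodes of $A$ shows that $\ell'\le y'$. Omitting the faulty values shows that
$$\ell'\le\ell+\frac{2f\bar a+(n-4f)G}M.$$
Since $f/M\le1/3$, this gives the first two inequalities of (12).

For the third, write the $f$ highest values heard as $\ell+v_1,\dots,\ell+v_f$. Node $i$ keeps the $M$ lowest values, except that it may exchange some of them for these highest ones. It can prefer $\ell+v_j$ to a strictly lower value only if $v_j\le2a_i$, and that exchange adds at most $v_j$ to its sum. So
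$$a_i'\le\frac1M\sum_{j=1}^fv_j\mathbf 1[a_i\ge v_j/2].$$
Averaging over $i$ gives $\bar a'\le\frac{2f}MW(a)$.

*Case 2: $a_*>G$.* Now $G\le2W(a)$, and the $f$ highest correct values belong to $A$. The faulty nodes send a distant value, which every node hears and discards. Each node also hears the $M-1$ lowest values of the other correct nodes.

The $M$ lowest nodes, which include $B$, output a common value $y'=\ell'\ge\ell$. So $G'=0$ and $y'\ge y-G$. Each remaining node has $0\le a_i'\le a_i/M\le2fW(a)/M$. Again (12) holds.

*Summation.* Let $\sum'$ range over the inputs of the first $tK$ rounds, and put $w=\sum_{k<t}W(s_k)$. Write each input as $a=b+s$. Here $b$ is the output of the previous round, and $s$ equals $s_k$ in the first round of iteration $k$ and is zero otherwise.

If $a_i\ge r$, then $b_i\ge4r/5$ or $s_i\ge r/5$. Markov's inequality then gives $W(a)\le\frac54\bar b+5W(s)$. By (12), $\sum'\bar b\le\frac23\sum'W(a)$. Combining the two,
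$${\sum}'W(a)\le30w,\qquad{\sum}'\bar b\le20w.$$
Now sum the second inequality of (12). The final value of $G$ is at most $\operatorname{diam}(\theta_t)$, so
$$(1-\rho){\sum}'G\ge\sum_{k<t}\Big(\mu_k-\frac23\bar s_k\Big)-74w-\operatorname{diam}(\theta_t).$$
Summing the first inequality of (12) gives
$$y_t\ge-\gamma gt+\frac fM{\sum}'G-90w.$$
Since $f/(M(1-\rho))=\Lambda\ge1$, part (ii) follows. ∎

### C.6 Proof of Lemma 6

Fix the iteration and drop its index. Write $s_i=\sum_l\pi_{il}$, where $\pi_{il}$ is the term distributed as $\tau\beta^lX$. These terms are independent. Since $\mathbb E\sqrt Y\le1$,
$$\mathbb E\sqrt{s_i}\le\sum_l\mathbb E\sqrt{\pi_{il}}\le\sqrt\tau\,p\,\frac{1-\beta}{1-\sqrt\beta}\le2p\sqrt\tau.\tag{13}$$

**(i)** The quantity $S(-s)$ equals $M\bar s$ minus the sum of the entries of $s$ outside the top $f$. Each such entry is the smaller one in at least $f$ pairs, so their sum is at most $\frac1f\sum_{i<j}\sqrt{s_is_j}$. By (13), this has expectation at most $2h^2p\mu/f=h\mu/4$. The claim follows from $M\ge3h/4$.

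**(ii)** Let $Y$ have density proportional to $y^{-2}$ on $[y_0,e^Jy_0]$, where $y_0$ is chosen so that $\mathbb EY=1$. Let $\hat s_i=\max_l\pi_{il}$. By (13),
$$\mathbb E(s_i-\hat s_i)\le\sum_{l<l'}\mathbb E\sqrt{\pi_{il}\pi_{il'}}\le2p\mu.$$
From the definition of $W$,
$$W(s)\le2W(\hat s)+\frac1f\sum_i(s_i-\hat s_i),\qquad W(\hat s)^2\le\frac1{(2f)^2}\sum_{i,j}\min\{\hat s_i,\hat s_j\}^2.$$
For $i=j$, we have $\mathbb E\hat s_i^2\le\sum_l\mathbb E\pi_{il}^2\le\mu^2\,\mathbb EY^2/p$.

For $i\ne j$, use the identity $\min\{u,v\}^2=uv\,e^{-|\ln u-\ln v|}$. Under the size-biased law of $Y$, the variable $\ln Y$ is uniform on an interval of length $J$. Therefore
$$\mathbb E\min\{\pi_{il},\pi_{jl'}\}^2\le\frac2J\,\mathbb E\pi_{il}\,\mathbb E\pi_{jl'}.$$
Summing over $l$ and $l'$ gives $\mathbb E\min\{\hat s_i,\hat s_j\}^2\le2\mu^2/J$. Altogether,
$$\mathbb EW(s)\le\mu\left(2\sqrt{\frac2J+\frac{\mathbb EY^2}{2fp}}+4p\right).$$
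Choose $J$ large and $p$ small, and then $f_0$ large. This makes the bracket at most $1/1000$ for all $f\ge f_0$. ∎
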